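\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{algo}{Algorithm}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}

\title{An $\cO(N\log N)$ multigrid method for nonlocal models with any
diagonally dominant Toeplitz stencil and any nonnegative potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a uniform grid, a translation invariant nonlocal model leads to a dense
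multilevel Toeplitz matrix, restricted to the grid points of the domain and
often perturbed by a diagonal matrix. Existing multigrid theories for these
systems need assumptions on the kernel or on the zeros of the symbol. This
paper shows that, with suitable coarse spaces, diagonal dominance of the
stencil is enough. Let the stencil satisfy $\sum_{z\ne0}|a_z|\le a_0$ with
$a_0>0$; it may be nonsymmetric or complex. Let the diagonal perturbation be
nonnegative, and let the domain be any subset of a $d$-dimensional box with $N$
grid points, with a Dirichlet volume constraint outside. We construct a
multigrid cycle whose convergence factor, in the norm of the Hermitian part of
the matrix, is at most $1/4$. The method is deterministic. In exact arithmetic,
the setup and each cycle take $\cO(N\log N)$ operations and $\cO(N)$ storage.
The constants in these bounds are very large, but they depend only on $d$. The
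coarse spaces consist of Fourier modes selected from the symbol, and the coarse
matrices represent the domain through the killing probabilities of a random
walk. We also show that no coarse space of at most half the dimension, chosen
independently of the stencil, gives uniform two-grid convergence with a bounded
number of Jacobi steps, even for symmetric Toeplitz M-matrices in one
dimension.
\end{abstract}

\section{Introduction}

Nonlocal diffusion, scalar peridynamics and fractional diffusion are governed
by the generators of jump processes \cite{DGLZ}. If the jump kernel is
translation invariant, a monotone scheme on a uniform grid has the form
\begin{equation}\label{eq:model}
(Au)(x):=\bigl(a_0+q(x)\bigr)u(x)+\sum_{z\ne0}a_z\,u(x+z)=f(x),\qquad
x\in\Omega\subset\Z^d,
\end{equation}
where $u=0$ outside $\Omega$ and
\begin{equation}\label{eq:dd}
a_0>0,\qquad \sum_{z\neq0}|a_z|\le a_0,\qquad q\ge0 .
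\end{equation}
When $\Omega$ lies in a box with $N$ points, $A$ can have $N^2$ nonzero entries,
but the fast Fourier transform (FFT) multiplies it by a vector in
$\cO(N\log N)$ operations. One would like to solve \eqref{eq:model} at the cost
of a bounded number of such products per digit of accuracy.

The multigrid method (MGM) is the natural candidate. For structured matrices,
its analysis usually starts from a fixed symbol with isolated zeros of known
position and order \cite{ADS,FS}. For weakly diagonally dominant symmetric
Toeplitz matrices, the two-grid method (TGM) was analyzed in \cite{CCS,PaSu}
under a bound on a ratio such as $a_0/|a_1|$. Chen and Deng \cite{CD} observed
that this ratio is unbounded in peridynamics. They wrote the matrix as a
positive combination of Laplacian-like matrices, and obtained uniform
convergence of the TGM for the constant kernel on an interval. They also
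verified the smoothing condition of the V-cycle theory for the whole class of
weakly diagonally dominant symmetric Toeplitz M-matrices, and left the
approximation condition open. Their work suggests the question studied here:
is there an MGM of cost $\cO(N\log N)$ that converges uniformly over this
\emph{entire} class? The symbol may then change with $N$ and have a large,
irregular set of near zeros. Proposition~\ref{prop:fixed} shows that the coarse
spaces have to be adapted to it.

Related results keep structural assumptions. Two particular
Toeplitz-plus-tridiagonal families are treated in \cite{CES}, and
Laplacian-plus-diagonal systems in \cite{STP}. Robust finite element
preconditioners on Lipschitz domains are known for the fractional Laplacian
\cite{BNWX} and for rescaled integrable kernels that are bounded below near the
origin \cite{LNZZ}. Preconditioners for Toeplitz-plus-diagonal and
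diagonal-times-Toeplitz matrices are studied in \cite{NP,PKNS}. Superfast direct
methods \cite{AG} take $\cO(N\log^2N)$ operations for one-level Toeplitz
matrices. They use a low displacement rank, which is lost for a general
potential, for a general domain, or for $d\ge2$.

The closest results without structural assumptions are the graph Laplacian
solvers. With $\mu$ nonzero entries, and up to powers of $\log\log N$, randomized
algorithms achieve a fixed accuracy in time $\cO(\mu)$ for real symmetric
diagonally dominant matrices \cite{JS}, and in time
$\cO(\mu\log^3N+N\log^6N)$ for Eulerian Laplacians with polynomially bounded
weights \cite{JSSTZ}; see also \cite{PSZZ}. For \eqref{eq:model}, $\mu$ can be
$N^2$. If $A$ is a symmetric M-matrix, one can first sample $\cO(N\log N)$ edges
of a circulant graph by effective resistances \cite{SS}. Together with
\cite{JS}, this gives a randomized method that misses the target by a power of
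$\log\log N$. We know of no earlier $\cO(N\log N)$ bound for the class
\eqref{eq:dd}, and of no deterministic bound that is nearly linear in $N$.

We answer the question affirmatively for all systems
\eqref{eq:model}--\eqref{eq:dd}, in every dimension and without symmetry or
sign conditions on the $a_z$. Theorem~\ref{thm:main} provides a deterministic
cycle with convergence factor at most $1/4$ in the norm of the Hermitian part
of $A$. It reaches the relative accuracy $\varepsilon\le1/2$ in
\[
\cO\bigl(N\log N\,\log(1/\varepsilon)\bigr)
\]
operations of exact arithmetic, setup included, with a constant depending only
on $d$. No regularity of $\Omega$ or $q$ and no decay of the stencil is needed.
Note that $N$ counts the points of the enclosing box. The cycle visits each
coarse level several times, so it is not the V-cycle of \cite{CD}, and the
constants that we prove are far too large for practical use.

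The main observation is that the class ``circulant plus nonnegative diagonal''
is stable under smoothing, up to an absolute constant. The matrix obtained from
$K$ relaxation steps is comparable to a matrix of the same class, with a
constant \emph{independent of $K$}. The new diagonal is the probability that a
random walk is killed within $K$ steps. At the same time, the number of Fourier
modes that matter drops by a power of $K$. Hence $\cO(\log K)$ coarse
corrections suffice on a problem that is smaller by a power of $K$, and the
recursion is cheap. To continue the recursion, the remaining modes must be
discarded without destroying positivity. We show that this can be done unless
the number of modes drops so fast that a crude coarse matrix is affordable.

Several tools are borrowed. Replacing a power of a random walk matrix by a
simpler matrix is the strategy of Peng and Spielman \cite{PeSp}. Its
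nonsymmetric version, and the ways of comparing nonsymmetric matrices and their
approximate inverses, are due to Cohen et al.\ \cite{CKP}. In those works the
simpler matrix is sparse. Newton's iteration along a path of matrices is
described in \cite{Pan}. Bounding the level sets of a characteristic function
by sumset inequalities goes back to Hal\'asz \cite{Ha}. Our choice of a radius
of slow growth is in the spirit of Bourgain's regular Bohr sets \cite{Bo}, and
Lemma~\ref{lem:fold} adapts the proof of Ruzsa's modelling lemma
\cite[Chapter~5]{TV}.

Section~2 describes the discrete problem and the algorithm. The two-grid
estimates are proved in Section~3. Section~4 bounds the sizes of the coarse
problems and the work, and arrives at the main theorem. Section~5 contains
examples and the lower bound for fixed coarse spaces, and Section~6 has some
closing remarks.

\section{Preliminaries: discrete model and multigrid method}

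We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean inner product and
norm, and $\one$ for the vector of ones. For matrices, $|Z|$ and $\le$ are
understood entrywise, while $\preceq$ is the order of Hermitian matrices. Put
$\Re A=(A+A^*)/2$. If $\Re A\succeq0$, let
\[
\|u\|_A^2=\Re(Au,u).
\]
We call $A$ \emph{accretive} if $\Re A$ is positive definite, and then
$\|\cdot\|_A$ also denotes the induced operator norm. For Hermitian $A$ this is
the usual energy norm. If an orthogonal projection $Q$ commutes with an
accretive matrix $A$, it commutes with $\Re A$, and therefore
\begin{equation}\label{eq:proj}
\|Q\|_A\le1 .
\end{equation}

An \emph{operation} is an exact arithmetic operation, conjugation, square root
or comparison, the evaluation of a root of unity, or an integer operation on
indices.

\subsection{The discrete nonlocal operator and its circulant embedding}
\label{sec:embed}

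Let $\emptyset\ne\Omega\subset\prod_{i=1}^d\{1,\dots,N_i\}$ and
$N=\prod_iN_i$. Let $A$ be given by \eqref{eq:model}--\eqref{eq:dd}, with
$a_z\in\mathbb C$ for $z\neq0$. Nonzero volume data are moved to the right-hand
side. Only the offsets in
\[
\mathcal D=\{z\in\Z^d:\ |z_i|<N_i\ \text{for all } i\},\qquad
N':=|\mathcal D|=\prod_{i=1}^d(2N_i-1)<2^dN,
\]
enter $A$, so we discard the others. We assume that some $a_z$ with $z\ne0$
remains, since otherwise $A$ is diagonal, and we normalize $a_0=1$.

The trigonometric polynomial $\Re\sum_za_ze^{\mathrm iz\cdot\xi}$ is nonnegative
and has mean one, so it is positive almost everywhere. By Parseval's identity
and $q\ge0$, the matrix $A$ is accretive.

Choose a prime $M$ with $N'\le M\le2N'$, and let $\Z_M=\Z/M\Z$. The additive map
\[
\chi(z)=\sum_{i=1}^d z_i\prod_{j<i}(2N_j-1)\pmod M
\]
is injective on $\mathcal D$, because the sum takes $N'$ consecutive integer
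values there. Hence it is also injective on the box. We identify $\Omega$ with
$\chi(\Omega)\subset\Z_M$.

For $\theta\in\Z_M$ let $e_\theta(x)=\exp(2\pi\mathrm i\theta x/M)$. A circulant
$(Cu)(x)=\sum_{z\in\Z_M}c(z)u(x+z)$ with kernel $c$ has the symbol
$\widehat C(\theta)=\sum_zc(z)e_\theta(z)$, and
$Ce_\theta=\widehat C(\theta)e_\theta$. It is \emph{stochastic} if $c\ge0$ and
$\sum_z c(z)=1$; in that case it is doubly stochastic.

Let $C_0$ have the kernel $c(\chi(z))=-a_z$ for
$z\in\mathcal D\setminus\{0\}$, with $c=0$ elsewhere. Let $P_0$ be the
stochastic circulant with kernel $|c|/\sum_z|c(z)|$. Then $|C_0|\le P_0$, and
$P_0$ has zero diagonal. Let $\Psi$ be diagonal, with entries
$(1+q(x))^{-1/2}$ on $\Omega$ and $0$ elsewhere. With respect to the splitting
of $\Z_M$ into $\Omega$ and its complement,
\begin{equation}\label{eq:Aext}
A_{\rm ext}:=I-\Psi C_0\Psi=(\Psi_\Omega A\Psi_\Omega)\oplus I ,
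\end{equation}
where the subscript $\Omega$ denotes the principal submatrix. In particular
$A_{\rm ext}$ is accretive. Finally, set
\begin{equation}\label{eq:w0}
w_0=\one-\tfrac12\Psi(P_0+P_0^T)\Psi\one .
\end{equation}

\subsection{Comparable matrices}\label{sec:comp}

The following relation, a two-sided form of the one in \cite{CKP}, plays the
role of spectral equivalence.

\begin{definition}
Let $\Re A\succeq0$ and $\Re A'\succeq0$. We write $A\simeq_\kappa A'$ if
\[
|((A-A')u,v)|\le\kappa\min\bigl\{\|u\|_A\|v\|_A,\ \|u\|_{A'}\|v\|_{A'}\bigr\}
\qquad\text{for all }u,v .
\]
\end{definition}

The relation is symmetric, and it is preserved when both matrices are multiplied
by the same positive number. It implies $\Re A\preceq(1+\kappa)\Re A'$. Thus $A$
is accretive if and only if $A'$ is, and the triangle inequality gives
\begin{equation}\label{eq:trans}
A\simeq_\kappa A',\quad A'\simeq_{\kappa'}A''\quad\Longrightarrow\quad
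A\simeq_{(1+\kappa)(1+\kappa')-1}A'' .
\end{equation}

Suppose that $A\simeq_\kappa A'$ with $\kappa\ge1$. An approximate inverse $B'$
of $A'$ is converted into one of $A$ as follows. Put
\[
G=\kappa\Re(A+A'),\qquad \tau=\frac1{\kappa(\kappa+2)},\qquad
t_i=\min\bigl\{1,\tau\bigl((9/8)^i-1\bigr)\bigr\},
\]
and $i_*=\lceil2\log(1+\kappa)/\log(9/8)\rceil$, so that $t_0=0$ and
$t_{i_*}=1$. Let $A^{(0)}=A',A^{(1)},\dots,A^{(\ell)}=A$, with $\ell=2i_*+8$, be
the concatenation of the three lists
\begin{equation}\label{eq:path}
\begin{aligned}
&A'+t_iG&&(i=0,\dots,i_*),\\
&A'+G+\tfrac j8(A-A')&&(j=1,\dots,8),\\
&A+t_iG&&(i=i_*-1,\dots,0).
\end{aligned}
\end{equation}
Define
\begin{equation}\label{eq:newton}
B^{(0)}=B',\qquad B^{(j)}=2B^{(j-1)}-B^{(j-1)}A^{(j)}B^{(j-1)},\qquad
\cT_\kappa(A,A',B')=B^{(\ell)} .
\end{equation}
These matrices are never formed; they are applied to vectors recursively. One
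application of $\cT_\kappa(A,A',B')$ takes
\begin{equation}\label{eq:gamma}
\gamma(\kappa):=2^\ell\le2^{10}(1+\kappa)^{24}
\end{equation}
applications of $B'$. It also takes $\cO(\gamma(\kappa))$ vector operations and
products with $A$, $A'$ and their adjoints.

\subsection{Multigrid method}\label{sec:mg}

Fix a multiple $J\ge128$ of $16$. It will be chosen in \eqref{eq:J} as an
absolute constant. Put
\begin{equation}\label{eq:param}
\Delta=J^{-2},\qquad K=64J^4=\frac{64}{\Delta^2},\qquad
g(x)=\Bigl(\frac{1+x}2\Bigr)^K .
\end{equation}

The levels are numbered from fine to coarse. Level $k$ carries a circulant
$C_k$, a stochastic circulant $P_k\ge|C_k|$, and a potential $W_k=\diag(w_k)$
with $0\le w_k\le1$. It also carries a frequency $\theta_k$, a set
$S_k\subset\Z_M$, a size $n_k\ge|S_k|$, and a function
$\varphi_k:\Z_M\to[0,1]$ supported in $S_k$. These properties are verified in
Lemma~\ref{lem:hier}. Let $F_k$ and $F_k^+$ be the circulants with the symbols
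$\varphi_k(\theta-\theta_k)$ and $\varphi_k(\theta)$, and define
\begin{equation}\label{eq:Ak}
X_k=F_kC_k(I-W_k)F_k,\qquad X_k^+=F_k^+P_k(I-W_k)F_k^+,\qquad A_k=I-X_k .
\end{equation}
The space of level $k$ is
\[
V_k=\operatorname{span}\{e_\theta:\ \theta\in\theta_k+S_k\},
\]
with orthogonal projection $Q_k$. Since $X_k=Q_kX_kQ_k$, the matrix $A_k$
commutes with $Q_k$ and is the identity on $V_k^\perp$.

Each level is either \emph{regular} or \emph{irregular}. Level $0$ is regular. It
has $C_0,P_0,w_0$ as in Section~\ref{sec:embed}, together with $\theta_0=0$,
$\varphi_0=1$, $S_0=\Z_M$ and $n_0=M$. As long as $n_k>J$, level $k+1$ is built
in two steps.

\medskip\noindent\emph{The coarse space.} Define
\[
\rho_k(\theta)=\bigl(1-\Re\widehat P_k(\theta)\bigr)^{1/2},\qquad
\sigma_k(\theta)=\bigl(1-\Re\widehat C_k(\theta)\bigr)^{1/2},\qquad
\Lambda_k(r)=\{\theta:\rho_k(\theta)\le r\}.
\]
Let $\theta_{k+1}$ be a minimizer of $\sigma_k$. Level $k+1$ is regular if
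\begin{equation}\label{eq:doubling}
|\Lambda_k((j+1)\Delta)|\le2\,|\Lambda_k(j\Delta)|\qquad
\text{for some }j\in\{4,\dots,J-1\}.
\end{equation}
In this case take the least such $j$, and put $r_{k+1}=2J\Delta$ and
\begin{equation}\label{eq:filter}
\eta(\xi)=\min\Bigl\{1,\Bigl(j+1-\frac{\rho_k(\xi)}\Delta\Bigr)_+\Bigr\},\qquad
\varphi_{k+1}(\theta)=\frac{\sum_\xi\eta(\theta-\xi)\eta(\xi)}{\sum_\xi\eta(\xi)^2}.
\end{equation}
Otherwise level $k+1$ is irregular, $r_{k+1}=\Delta$, and $\varphi_{k+1}$ is the
indicator function of $\Lambda_k(\Delta)$. In both cases
\begin{equation}\label{eq:Sk}
S_{k+1}=\Lambda_k(r_{k+1}),\qquad n_{k+1}=|\Lambda_k(4r_{k+1})| .
\end{equation}

\medskip\noindent\emph{The coarse matrix.} If level $k$ is regular, put
\begin{equation}\label{eq:reg}
\begin{gathered}
C_{k+1}=g(C_kF_k^2),\qquad P_{k+1}=g\bigl(P_k(F_k^+)^2\bigr),\\
w_{k+1}=\one-\tfrac12\bigl(g(X_k^+)+g(X_k^+)^T\bigr)\one .
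\end{gathered}
\end{equation}
If level $k$ is irregular, put
\begin{equation}\label{eq:irr}
C_{k+1}=g(C_k),\qquad P_{k+1}=g(P_k),\qquad w_{k+1}=w_k .
\end{equation}
On a regular level, $X_k^+$ is the transition matrix of a random walk with
killing. The number $w_{k+1}(x)$ is the probability that the lazy walk from $x$
is killed within $K$ steps, averaged with the same probability for the reversed
walk.

The last level $k_*$ is the first one with $n_{k_*}\le J$. It exists by
Lemma~\ref{lem:size}.

\begin{algo}[Multigrid cycle]\label{alg}
Let $B_{k_*}=A_{k_*}^{-1}$ and $m=\lceil\log_4(6K)\rceil$. For $k<k_*$, the
linear operator $B_k$ is the identity on $V_k^\perp$. For $f\in V_k$ it is
defined as follows.
\begin{enumerate}
\item If level $k$ is regular:
\begin{enumerate}
\item \emph{Smoothing.} Starting from $v=0$, repeat $K$ times
$v\leftarrow v+\frac12(f-A_kv)$.
\item \emph{Coarse corrections.} Let
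$T=\cT_{311}\bigl(I-g(X_k),A_{k+1},B_{k+1}\bigr)$. Starting from $y=0$, repeat
$m$ times $y\leftarrow y+T\bigl(v-(I-g(X_k))y\bigr)$.
\end{enumerate}
\item If level $k$ is irregular, let
$y=\frac K2\,\cT_{K^3}\bigl(\frac K2A_k,A_{k+1},B_{k+1}\bigr)f$.
\item Set $B_kf=Q_ky$.
\end{enumerate}
The approximate inverse of the original matrix $A$ is
\begin{equation}\label{eq:B}
B=\Psi_\Omega\,\bigl[\cT_{311}(A_{\rm ext},A_0,B_0)\bigr]_\Omega\,\Psi_\Omega .
\end{equation}
\end{algo}

We speak of the TGM on level $k$ when $B_{k+1}$ is replaced by $A_{k+1}^{-1}$.

\section{Convergence of the TGM}

We need five lemmas. The first says that the mass lost by a killed walk can be
moved to the diagonal at an absolute cost. It is the reason why the geometry of
$\Omega$ never enters the estimates.

\begin{lemma}\label{lem:kill}
Let $Z_0^+$ be doubly stochastic, and let $Z^+$, $Z$, $Z_0$ satisfy
\[
|Z|\le Z^+,\qquad|Z_0-Z|\le Z_0^+-Z^+ .
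\]
Put $h=\one-\frac12\bigl(Z^++(Z^+)^T\bigr)\one$ and $H=\diag(h)$. Then
$0\le h\le1$ and
\[
I-Z\ \simeq_3\ I-Z_0+H .
\]
\end{lemma}

\begin{proof}
Since $0\le Z^+\le Z_0^+$, we have $0\le h\le1$. Since $|Z_0|\le Z_0^+$, we have
$\|Z_0\|\le1$, and hence $\Re(I-Z_0+H)\succeq H$. Moreover
\[
|(Zu,u)|\le\sum_{x,y}Z^+(x,y)\frac{|u(x)|^2+|u(y)|^2}2=((I-H)u,u),
\]
so $\Re(I-Z)\succeq H$ as well.

The difference of the two matrices is $H-(Z_0-Z)$. The $x$th row sum and the
$x$th column sum of $Z_0^+-Z^+$ are nonnegative and add up to $2h(x)$, so each
is at most $2h(x)$. By the Cauchy--Schwarz inequality,
\[
|((Z_0-Z)u,v)|\le\sum_{x,y}(Z_0^+-Z^+)(x,y)\,|u(y)|\,|v(x)|
\le2\|u\|_H\|v\|_H .
\]
Adding $|(Hu,v)|\le\|u\|_H\|v\|_H$ gives the claim.
\end{proof}

The next lemma removes the frequencies at which the circulant part is well
conditioned.

\begin{lemma}\label{lem:filter}
Let $C$ and $F$ be circulants and let $W$ be diagonal, with
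\[
\|C\|\le1,\qquad0\preceq F\preceq I,\qquad0\preceq W\preceq I,\qquad
I-F\preceq2\Re(I-C).
\]
Then $I-FC(I-W)F\simeq_{77}I-C+W$.
\end{lemma}

\begin{proof}
Write $A=I-FC(I-W)F=I-CF^2+FCWF$, $A'=I-C+W$ and $R=\Re(I-C)$. Then
$\|u\|_{A'}^2=\|u\|_R^2+\|u\|_W^2$ and
\begin{equation}\label{eq:diff}
((A'-A)u,v)=-(C(I-F^2)u,v)+(W(I-F)u,v)+(WFu,(I-C^*F)v).
\end{equation}
The symbols satisfy
\[
1-\widehat F^2\le4\widehat R,\qquad(1-\widehat F)^2\le2\widehat R,\qquad
|1-\widehat C|^2\le2\widehat R .
\]
So the first term in \eqref{eq:diff} is at most $4\|u\|_R\|v\|_R$ in modulus,
and
\[
\|(I-F)u\|\le\sqrt2\|u\|_R,\qquad\|(I-C^*F)v\|\le2\sqrt2\|v\|_R .
\]
Also $\|Fu\|_W\le\|u\|_W+\sqrt2\|u\|_R\le\sqrt3\|u\|_{A'}$. Therefore
\begin{equation}\label{eq:eleven}
|((A'-A)u,v)|\le(4+\sqrt2+2\sqrt6)\|u\|_{A'}\|v\|_{A'}
\le11\|u\|_{A'}\|v\|_{A'} .
\end{equation}

It remains to bound $\|u\|_{A'}$ by $\|u\|_A$. Put
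\[
\alpha=\|u\|^2-\|Fu\|^2\ge0,\qquad
\beta=\tfrac12\|Fu\|_W^2+\tfrac12\|C^*Fu\|_W^2 .
\]
Since $I-W\succeq0$,
\[
\Re((I-W)Fu,C^*Fu)\le\tfrac12\|Fu\|_{I-W}^2+\tfrac12\|C^*Fu\|_{I-W}^2
\le\|Fu\|^2-\beta .
\]
This means that $\Re(Au,u)\ge\alpha+\beta$; in particular $\Re A\succeq0$.
Because $(I-F)^2\preceq I-F^2$,
\[
\|u\|_W^2\le\bigl(\|Fu\|_W+\|(I-F)u\|\bigr)^2
\le(\sqrt{2\beta}+\sqrt\alpha)^2\le3(\alpha+\beta)\le3\|u\|_A^2 .
\]
For $|x|\le1$ and $0\le t\le1$ we have
\begin{equation}\label{eq:half}
1-\Re(tx)=(1-t)+t(1-\Re x)\ge\tfrac12(1-\Re x).
\end{equation}
Applied to the symbols, this gives
\[
\tfrac12\|u\|_R^2\le\Re((I-CF^2)u,u)=\|u\|_A^2-\Re(WFu,C^*Fu)
\le\|u\|_A^2+\beta\le2\|u\|_A^2 .
\]
Thus $\|u\|_{A'}^2\le7\|u\|_A^2$, and the claim follows from \eqref{eq:eleven}.
\end{proof}

\begin{lemma}\label{lem:smooth}
Let $\|X\|\le1$, $A=I-X$ and $A'=I-g(X)$. Then
\begin{gather}
\bigl|\bigl((A'-\tfrac K2A)u,v\bigr)\bigr|\le\tfrac{K^2}4\|u\|_A\|v\|_A,
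\label{eq:s1}\\
\tfrac14\|u\|_A^2\le\|u\|_{A'}^2\le\tfrac{K^2}2\|u\|_A^2 .\label{eq:s2}
\end{gather}
Moreover, for complex $x$ with $|x|\le1$ and for $0\le t\le1$,
\begin{equation}\label{eq:s3}
1-\Re g(tx)\ge\tfrac12\min\bigl\{1,\ 8\Delta^{-2}(1-\Re x)\bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
From $\|u-Au\|\le\|u\|$ we get $\|Au\|^2\le2\|u\|_A^2$. In the same way
$\|A^*v\|^2\le2\|v\|_A^2$. With the contraction $Y=I-A/2$,
\[
A'-\tfrac K2A=I-Y^K-K(I-Y)
=-\tfrac14A\Bigl(\sum_{0\le i<j<K}Y^i\Bigr)A .
\]
The sum has norm at most $K^2/2$. This proves \eqref{eq:s1}, and hence the upper
bound in \eqref{eq:s2}. Next,
\[
\|Yu\|^2=\|u\|^2-\|u\|_A^2+\tfrac14\|Au\|^2\le\|u\|^2-\tfrac12\|u\|_A^2 .
\]
Therefore
$\Re(Y^Ku,u)\le\frac12\|Yu\|^2+\frac12\|u\|^2\le\|u\|^2-\frac14\|u\|_A^2$, which
is the lower bound in \eqref{eq:s2}. Finally, by \eqref{eq:half},
\[
\Bigl|\frac{1+tx}2\Bigr|^2\le1-\tfrac12\bigl(1-\Re(tx)\bigr)
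\le1-\tfrac14(1-\Re x).
\]
So $|g(tx)|\le\exp(-K(1-\Re x)/8)$. Now \eqref{eq:s3} follows from
$K/8=8\Delta^{-2}$ and $1-e^{-s}\ge\frac12\min\{1,s\}$ for $s\ge0$.
\end{proof}

\begin{lemma}\label{lem:hier}
The following statements hold on every level $k$.
\begin{enumerate}
\item[(i)] $P_k$ is stochastic, $|C_k|\le P_k$, and $0\le w_k\le1$.
\item[(ii)] $\rho_k$ is even and subadditive, $\rho_k(0)=0$, and
$\rho_k(\theta-\theta')\le\sigma_k(\theta)+\sigma_k(\theta')$ for all
$\theta,\theta'$.
\item[(iii)] $0\le\varphi_k\le1$, and $\varphi_k$ is supported in $S_k$. If level
$k$ is regular, then $F_k^+$ is stochastic and $|F_k|=F_k^+$.
\item[(iv)] $A_k\simeq_{77}I-C_k+W_k$.
\end{enumerate}
In addition, $A_{\rm ext}\simeq_3I-C_0+W_0$. If level $k$ is regular and is not
the last level, then
\begin{equation}\label{eq:renorm}
I-g(X_k)\simeq_3I-C_{k+1}+W_{k+1}.
\end{equation}
\end{lemma}

\begin{proof}
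\emph{Step 1: (i) implies (ii).} Let $p$ be the kernel of $P_k$, and let
$\|\cdot\|_p$ be the norm of $\ell^2(\Z_M)$ with weight $p$. Then
\[
\sqrt2\,\rho_k(\theta-\theta')=\|e_{-\theta}-e_{-\theta'}\|_p ,
\]
so $\rho_k$ is even, subadditive and zero at $0$. The kernel of $C_k$ is $p\zeta$
for some function $\zeta$ with $|\zeta|\le1$. Since $1-\Re x\ge\frac12|1-x|^2$
for $|x|\le1$, we have
\[
\sqrt2\,\sigma_k(\theta)\ge\|1-\zeta e_\theta\|_p=\|e_{-\theta}-\zeta\|_p .
\]
The triangle inequality gives the last assertion of (ii).

\emph{Step 2: level $0$.} Apply Lemma~\ref{lem:kill} with $Z=\Psi C_0\Psi$,
$Z^+=\Psi P_0\Psi$, $Z_0=C_0$ and $Z_0^+=P_0$. Its hypotheses hold because
$|C_0|\le P_0$ and the entries of $\Psi$ lie in $[0,1]$. We obtain
$0\le w_0\le1$ and $A_{\rm ext}\simeq_3I-C_0+W_0$. Since $F_0=F_0^+=I$, (iii) is
trivial and (iv) follows from Lemma~\ref{lem:filter}.

Now assume (i)--(iv) on a level $k$ that is not the last one.

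\emph{Step 3: (i) on level $k+1$.} The polynomial $g$ has nonnegative
coefficients and $g(1)=1$. This settles the case \eqref{eq:irr}. If level $k$ is
regular, put $E=F_kC_kW_kF_k$ and $E^+=F_k^+P_kW_kF_k^+$. Then
\[
|X_k|\le X_k^+,\qquad|E|\le E^+,\qquad X_k+E=C_kF_k^2,\qquad
X_k^++E^+=P_k(F_k^+)^2,
\]
and the last matrix is stochastic. So $P_{k+1}$ is stochastic and
$|C_{k+1}|\le P_{k+1}$. Expanding the powers of $X_k+E$ into products of $X_k$
and $E$ shows that
\[
|g(X_k)|\le g(X_k^+),\qquad|C_{k+1}-g(X_k)|\le P_{k+1}-g(X_k^+).
\]
Lemma~\ref{lem:kill} now gives $0\le w_{k+1}\le1$ and \eqref{eq:renorm}.

\emph{Step 4: (iii) on level $k+1$.} We also prove that
\begin{equation}\label{eq:phi}
1-\varphi_{k+1}(\theta)\le\min\bigl\{1,\ 2\Delta^{-2}\rho_k(\theta)^2\bigr\}.
\end{equation}
Both claims are clear if level $k+1$ is irregular. Suppose that it is regular.
The function $\eta$ is even and nonnegative. It equals $1$ on
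$\Lambda_k(j\Delta)$ and vanishes outside
$\Lambda_k((j+1)\Delta)\subset\Lambda_k(J\Delta)$. By subadditivity,
$\varphi_{k+1}\ge0$ is supported in $\Lambda_k(2J\Delta)=S_{k+1}$, and
$|\eta(\xi-\theta)-\eta(\xi)|\le\rho_k(\theta)/\Delta$. Using
\eqref{eq:doubling}, we find
\[
0\le1-\varphi_{k+1}(\theta)
=\frac{\sum_\xi|\eta(\xi-\theta)-\eta(\xi)|^2}{2\sum_\xi\eta(\xi)^2}
\le\frac{2|\Lambda_k((j+1)\Delta)|}{2|\Lambda_k(j\Delta)|}\,
\frac{\rho_k(\theta)^2}{\Delta^2}
\le\frac{2\rho_k(\theta)^2}{\Delta^2}.
\]
The kernel of $F_{k+1}^+$ at $z$ is a positive multiple of
$\bigl(\sum_\xi\eta(\xi)e_\xi(-z)\bigr)^2$. This is the square of a real number,
because $\eta$ is real and even. The kernel sums to $\varphi_{k+1}(0)=1$, so
$F_{k+1}^+$ is stochastic. The kernel of $F_{k+1}$ is obtained from it by
multiplication with $e_{-\theta_{k+1}}$, so $|F_{k+1}|=F_{k+1}^+$.

\emph{Step 5: (iv) on level $k+1$.} By (ii) and the choice of $\theta_{k+1}$, we
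have $\rho_k(\theta-\theta_{k+1})\le2\sigma_k(\theta)$. In both \eqref{eq:reg}
and \eqref{eq:irr},
$\widehat C_{k+1}(\theta)=g(t\,\widehat C_k(\theta))$ with some
$t=t(\theta)\in[0,1]$. Thus \eqref{eq:phi} and \eqref{eq:s3} give
\[
1-\varphi_{k+1}(\theta-\theta_{k+1})
\le\min\bigl\{1,8\Delta^{-2}\sigma_k(\theta)^2\bigr\}
\le2\bigl(1-\Re\widehat C_{k+1}(\theta)\bigr).
\]
Hence Lemma~\ref{lem:filter} applies, and the induction is complete.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $A\simeq_\kappa A'$ be accretive, with $\kappa\ge1$. If
$\|I-B'A'\|_{A'}\le\frac14$, then
\[
\|I-\cT_\kappa(A,A',B')\,A\|_A\le\tfrac14 .
\]
\end{lemma}

\begin{proof}
Let $U=A^{(j-1)}$ and $U'=A^{(j)}$ be consecutive matrices in \eqref{eq:path}.
Both are accretive. We claim that
\begin{equation}\label{eq:eighth}
|((U-U')u,v)|\le\tfrac18\|u\|_U\|v\|_U .
\end{equation}
Since $\Re A\preceq(1+\kappa)\Re A'$ and conversely, both $\Re A$ and $\Re A'$
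dominate $\tau G$. So the Hermitian parts of $A+tG$ and $A'+tG$ dominate
$(\tau+t)G$. As $t_{i+1}-t_i\le(\tau+t_i)/8$, this proves \eqref{eq:eighth} for
the steps that change $t$, in either direction. In the other eight steps,
$\Re U\succeq G\succeq\kappa\Re A$ and $U'-U=(A-A')/8$, which again gives
\eqref{eq:eighth}.

Suppose that $\|I-B^{(j-1)}U\|_U\le\frac14$. Given $u$, let $y=U^{-1}(U-U')u$.
Then $\|y\|_U^2=\Re((U-U')u,y)$, so $\|y\|_U\le\frac18\|u\|_U$. Since
$U'u=U(u-y)$,
\[
(I-B^{(j-1)}U')u=y+(I-B^{(j-1)}U)(u-y).
\]
Hence $\|I-B^{(j-1)}U'\|_U\le\frac18+\frac14\cdot\frac98=\frac{13}{32}$. By
\eqref{eq:newton}, $I-B^{(j)}U'=(I-B^{(j-1)}U')^2$. By \eqref{eq:eighth},
$\frac78\Re U\preceq\Re U'\preceq\frac98\Re U$. Therefore
\[
\|I-B^{(j)}U'\|_{U'}\le\sqrt{\tfrac97}\,\Bigl(\frac{13}{32}\Bigr)^2<\frac14 ,
\]
and the result follows by induction on $j$.
\end{proof}

We can now state the two-grid result. It allows an inexact coarse solver, so
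that it can be applied recursively.

\begin{theorem}\label{thm:tgm}
Assume \eqref{eq:dd}. Then every $A_k$ is accretive. If $k$ is not the last
level and $\|I-B_{k+1}A_{k+1}\|_{A_{k+1}}\le\frac14$, in particular for the TGM,
then the operator $B_k$ of Algorithm~\ref{alg} satisfies
\[
\|I-B_kA_k\|_{A_k}\le\tfrac14 .
\]
The number $\gamma_k$ of applications of $B_{k+1}$ in one application of $B_k$
is
\begin{equation}\label{eq:calls}
\gamma_k=\begin{cases}
\gamma_{\rm reg}:=m\,\gamma(311)=\cO(\log J)&\text{if level $k$ is regular},\\
\gamma_{\rm irr}:=\gamma(K^3)=\cO(J^{288})&\text{if level $k$ is irregular},
\end{cases}
\end{equation}
with absolute implied constants.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:hier} and \eqref{eq:trans}, with $4\cdot78-1=311$, give
\begin{equation}\label{eq:top}
A_{\rm ext}\simeq_{311}A_0 .
\end{equation}
So $A_0$ is accretive. Suppose that $A_k$ is accretive. Let $\widetilde B_k$ be
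the linear map $f\mapsto y$ of step 1 or 2 of Algorithm~\ref{alg}, applied to an
arbitrary vector $f$. Then $B_k=Q_k\widetilde B_kQ_k+I-Q_k$, and
\[
I-B_kA_k=Q_k(I-\widetilde B_kA_k)Q_k .
\]
By \eqref{eq:proj}, it is enough to estimate $I-\widetilde B_kA_k$.

\emph{Case 1: level $k$ is regular.} Put $A'=I-g(X_k)$, which is accretive by
\eqref{eq:s2}. From \eqref{eq:renorm} and Lemma~\ref{lem:hier}(iv) we get
$A'\simeq_{311}A_{k+1}$. Thus $A_{k+1}$ is accretive, and
Lemma~\ref{lem:transfer} gives $\|I-TA'\|_{A'}\le\frac14$. For $f=A_ku$, the
smoothing steps return $v=(I-g(X_k))u=A'u$. The coarse corrections then leave
the error $u-y=(I-TA')^mu$. By \eqref{eq:s2} and $4^m\ge6K$,
\[
\|I-\widetilde B_kA_k\|_{A_k}\le\sqrt2\,K\,4^{-m}\le\tfrac14 .
\]

\emph{Case 2: level $k$ is irregular.} Put $U=I-C_k+W_k$ and
$U'=I-g(C_k)+W_k$. By \eqref{eq:s1} with $X=C_k$,
\[
\bigl|\bigl((U'-\tfrac K2U)u,v\bigr)\bigr|
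\le\tfrac{K^2}4\bigl(\|u\|_{I-C_k}\|v\|_{I-C_k}+\|u\|_{W_k}\|v\|_{W_k}\bigr)
\le\tfrac{K^2}4\|u\|_U\|v\|_U .
\]
By \eqref{eq:s2}, $\|u\|_U^2\le4\|u\|_{U'}^2$. Together with
Lemma~\ref{lem:hier}(iv), this shows that
\[
\tfrac K2A_k\ \simeq_{77}\ \tfrac K2U\ \simeq_{K^2}\ U'\ \simeq_{77}\ A_{k+1}.
\]
Since $78^2(1+K^2)\le K^3$, it follows that $\frac K2A_k\simeq_{K^3}A_{k+1}$. So
$A_{k+1}$ is accretive, and Lemma~\ref{lem:transfer} gives the estimate.

The counts \eqref{eq:calls} follow from \eqref{eq:gamma} and $K=64J^4$.
\end{proof}

\section{Convergence and complexity of the full MGM}

Theorem~\ref{thm:tgm} carries the factor $1/4$ through any number of levels. We
have to show that the coarse problems shrink fast enough to pay for the calls
\eqref{eq:calls}, and that each level can be handled at a cost proportional to
its size, up to one logarithm.

\subsection{The sizes of the coarse problems}

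We use the Cauchy--Davenport theorem \cite[Chapter~5]{TV}: if $M$ is prime and
$S,S'\subset\Z_M$ are nonempty, then $|S+S'|\ge\min\{M,|S|+|S'|-1\}$.

\begin{lemma}\label{lem:size}
If $n_k>J$, then
\begin{equation}\label{eq:shrink}
n_{k+1}\le\frac{17}J\,n_k\le\frac{n_k}4 .
\end{equation}
If in addition level $k+1$ is irregular, then
\begin{equation}\label{eq:collapse}
n_{k+1}\le2^{4-J}n_k .
\end{equation}
In particular, the construction stops at a level $k_*=\cO(\log M)$.
\end{lemma}

\begin{proof}
We first show that on every level
\begin{equation}\label{eq:halfball}
|\Lambda_k(\tfrac12)|\le n_k\qquad\text{and}\qquad\Lambda_k(\tfrac12)\ne\Z_M .
\end{equation}
Since $P_0$ has zero diagonal, $\rho_0^2$ has mean one, which gives
\eqref{eq:halfball} for $k=0$. Next,
$\widehat P_{k+1}(\theta)=g(t\,\widehat P_k(\theta))$ with some $t\in[0,1]$. By
\eqref{eq:s3}, $\rho_{k+1}^2\ge\frac12\min\{1,8\Delta^{-2}\rho_k^2\}$. Hence
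\[
\Lambda_{k+1}(\tfrac12)\subset\Lambda_k(\Delta)
\subset S_{k+1}\cap\Lambda_k(\tfrac12),
\]
and \eqref{eq:halfball} follows by induction.

Now $4r_{k+1}\le8/J$. By subadditivity, the sum of $J/16$ copies of
$\Lambda_k(4r_{k+1})$ lies in $\Lambda_k(\frac12)$, which is a proper subset of
$\Z_M$. Repeated use of the Cauchy--Davenport theorem gives
\[
\frac J{16}(n_{k+1}-1)+1\le|\Lambda_k(\tfrac12)|\le n_k .
\]
As $n_k>J$, this implies \eqref{eq:shrink}. If level $k+1$ is irregular, the
inequality in \eqref{eq:doubling} fails for all $j=4,\dots,J-1$. Then
\[
n_{k+1}=|\Lambda_k(4\Delta)|\le2^{4-J}|\Lambda_k(J\Delta)|
\le2^{4-J}|\Lambda_k(\tfrac12)|\le2^{4-J}n_k .\qedhere
\]
\end{proof}

We now fix $J$, once and for all, as the least multiple of $16$ such that
\begin{equation}\label{eq:J}
J\ge128,\qquad\gamma_{\rm reg}\le(J/17)^{1/4},\qquad
\gamma_{\rm irr}\le2^{(J-4)/4}.
\end{equation}
Such a $J$ exists by \eqref{eq:calls}. From here on, $J$, $K$ and $m$ are
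absolute constants.

\subsection{The operation count and storage requirement}

Vectors in $V_k$ are stored by their coefficients in the basis $\{e_\theta\}$, in
which all circulants are diagonal. Write
$w_k=\sum_\theta\widehat w_k(\theta)e_\theta$. If the basis of $V_k$ is indexed
by $S_k$, then $Q_kW_kQ_k$ has the matrix
$(\widehat w_k(\xi-\theta))_{\xi,\theta\in S_k}$. The set $S_k$ may be scattered
over $\Z_M$, so the next lemma is needed to apply this matrix by a short FFT.

\begin{lemma}\label{lem:fold}
Let $S,S',S''\subset\Z_M$ be nonempty sets with $S-S\subset S'$ and
$S'-S'\subset S''$, and let $n=|S''|$. For any $y:\Z_M\to\mathbb C$, the matrix
$(y(\xi-\theta))_{\xi,\theta\in S}$ is, up to a reordering, a principal submatrix
of a circulant of order at most $8n$. This circulant and the reordering can be
found in $\cO(M)$ operations. Afterwards the matrix needs $\cO(n)$ storage and
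can be applied in $\cO(n\log M)$ operations.
\end{lemma}

\begin{proof}
If $8n\ge M$, take the circulant of order $M$ defined by $y$. Otherwise put
$s=4n<M$ and $j_*=\lfloor2M/s\rfloor\le M/(2n)$. The elements $j^{-1}\xi$ of the
field $\Z_M$, with $1\le j\le j_*$ and $\xi\in S''$, number at most $M/2$, and
they include $0$. Choose an element $b$ that is not one of them. Then $b\ne0$
and
\begin{equation}\label{eq:avoid}
jb\notin S''\qquad(1\le j\le j_*).
\end{equation}
Let $a=sb^{-1}\in\Z_M\setminus\{0\}$, and let
$\iota(\theta)\in\{0,\dots,M-1\}$ represent $a\theta$.

Call an integer $t$ admissible if $|t|<M$ and $a^{-1}t\in S'$. Distinct
admissible integers are incongruent modulo $s$. Indeed, if $t-t'=js$ with
$j\ge1$, then $j\le j_*$ and $jb=a^{-1}(t-t')\in S''$, contrary to
\eqref{eq:avoid}. We may therefore define $\widetilde y$ on $\Z/s\Z$ by
$\widetilde y(t\bmod s)=y(a^{-1}t)$ for admissible $t$, and by zero on the
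remaining residues. For $\xi,\theta\in S$, the integer
$\iota(\xi)-\iota(\theta)$ is admissible, so
\[
y(\xi-\theta)=\widetilde y\bigl((\iota(\xi)-\iota(\theta))\bmod s\bigr).
\]
Since $0$ is admissible too, $\theta\mapsto\iota(\theta)\bmod s$ is injective on
$S$. This is the required embedding.

All inverses in $\Z_M$ are obtained in $\cO(M)$ operations from the recurrence
$j^{-1}=-\lfloor M/j\rfloor\,(M\bmod j)^{-1}$, $1<j<M$. Marking the excluded
values of $b$ and forming $\iota$ and $\widetilde y$ also takes $\cO(M)$
operations. Finally, a circulant is applied by the FFT, after padding to a power
of two.
\end{proof}

\begin{lemma}\label{lem:cost}
The hierarchy of Section~\ref{sec:mg} can be built in $\cO(M\log M)$ operations,
and one application of the operator $B$ in \eqref{eq:B} takes $\cO(M\log M)$
operations. Both need $\cO(M)$ storage. The constants are absolute.
\end{lemma}

\begin{proof}
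For $k\ge1$, the sets $S=\Lambda_{k-1}(r_k)$, $S'=\Lambda_{k-1}(2r_k)$ and
$S''=\Lambda_{k-1}(4r_k)$ satisfy the hypotheses of Lemma~\ref{lem:fold}, with
$S=S_k$ and $n=n_k$. For $k=0$ take all three sets equal to $\Z_M$. After the
preparation in that lemma, $X_k$ and $X_k^*$ can be applied on $V_k$ in
$\cO(n_k\log M)$ operations. The same holds for $X_k^+$ and its transpose on
$\operatorname{span}\{e_\theta:\theta\in S_k\}$. This space is invariant under
both matrices, and it contains $\one=e_0$.

\emph{Setup.} The prime $M$ is found by a sieve. The vector $w_0$ and the arrays
$\widehat C_0,\widehat P_0,\widehat w_0$ are computed by a bounded number of
Fourier transforms of length $M$, each of cost $\cO(M\log M)$ \cite{Bl}.

Suppose that $\widehat C_k,\widehat P_k,\widehat w_k$ and $\varphi_k$ are known
on all of $\Z_M$. Then $\theta_{k+1}$, the test \eqref{eq:doubling}, the function
$\eta$, the required sets $\Lambda_k(r)$, and the symbols $\widehat C_{k+1}$ and
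$\widehat P_{k+1}$ take $\cO(M)$ operations. The convolution in
\eqref{eq:filter} is computed by Lemma~\ref{lem:fold}, with $S=S_{k+1}$ and
$y=\eta$. In the case \eqref{eq:reg}, the array $\widehat w_{k+1}$ is supported
in $S_k$, and it is obtained from $2K$ products with $X_k^+$ or its transpose.
In the case \eqref{eq:irr}, it equals $\widehat w_k$. So one level costs
$\cO(M+n_k\log M)$ operations. The last level needs the inverse of a matrix of
order at most $J$. By Lemma~\ref{lem:size}, the total is $\cO(M\log M)$.

The arrays of length $M$ are overwritten from level to level. For level $k$ we
keep only the symbols on $\theta_k+S_k$, the data of Lemma~\ref{lem:fold}, and
the index maps between consecutive levels. These take $\cO(n_k)$ storage, and
$\sum_kn_k\le2M$.

\emph{One cycle.} The matrices $A_k$ and $A_k^*$ preserve $V_k$ and are the
identity on $V_k^\perp$. The matrices $A_{k+1}$, $A_{k+1}^*$ and $B_{k+1}$ have
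the same property for $V_{k+1}$. Both spaces are spanned by Fourier modes. Hence,
for $f\in V_k$, all vectors that occur on level $k$ of Algorithm~\ref{alg} lie in
$V_k+V_{k+1}$, whose dimension is at most $2n_k$. Apart from its calls of
$B_{k+1}$, one application of $B_k$ thus takes $\cO(n_k\log M)$ operations and
$\cO(n_k)$ storage.

By \eqref{eq:J} and Lemma~\ref{lem:size}, for $j<k_*$,
\[
\gamma_j\le\Bigl(\frac{n_j}{n_{j+1}}\Bigr)^{1/4}\ \text{ if level $j$ is regular},
\qquad
\gamma_j\le\Bigl(\frac{n_{j-1}}{n_j}\Bigr)^{1/4}\ \text{ if level $j$ is irregular}.
\]
Recall that level $0$ is regular. Each ratio $n_j/n_{j+1}$ is at least one and is
used at most twice. So one application of $B_0$ calls $B_k$ at most
$\prod_{j<k}\gamma_j\le(M/n_k)^{1/2}$ times. Since $n_k\le4^{-k}M$, its cost is
bounded by a constant times
\[
\sum_{k=0}^{k_*}\Bigl(\frac M{n_k}\Bigr)^{1/2}n_k\log M
\le M\log M\sum_{k\ge0}2^{-k}=2M\log M .
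\]
Finally, \eqref{eq:B} needs a bounded number of applications of $B_0$, of
Fourier transforms of length $M$, and of diagonal scalings.
\end{proof}

\subsection{Convergence of the full MGM}

\begin{theorem}\label{thm:main}
Let $\Omega$ be any nonempty subset of a box in $\Z^d$ with $N\ge2$ points. Let
$A$ be defined by \eqref{eq:model}, where $a_0>0$, the complex numbers $a_z$
satisfy $\sum_{z\ne0}|a_z|\le a_0$, and $q\ge0$. Then there is a linear operator
$B$, given by Algorithm~\ref{alg} unless $A$ is diagonal, with
\[
\|I-BA\|_A\le\tfrac14 .
\]
The construction of $B$ and each application of $B$ are deterministic and take
$\cO(N\log N)$ operations of exact arithmetic and $\cO(N)$ storage.
Consequently, for every $f$ and $0<\varepsilon\le\frac12$, a vector
$\widetilde u$ with
\[
\|\widetilde u-A^{-1}f\|_A\le\varepsilon\,\|A^{-1}f\|_A
\]
can be computed in $\cO(N\log N\log(1/\varepsilon))$ operations. The constants
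depend only on $d$. They are absolute if $N$ is replaced by the number
$N'<2^dN$ of diagonals of the multilevel Toeplitz matrix.
\end{theorem}

\begin{proof}
We use the normalization of Section~\ref{sec:embed}. Starting from
$B_{k_*}=A_{k_*}^{-1}$, Theorem~\ref{thm:tgm} gives
$\|I-B_0A_0\|_{A_0}\le\frac14$ by induction. By \eqref{eq:top} and
Lemma~\ref{lem:transfer}, the matrix
$B_{\rm ext}=\cT_{311}(A_{\rm ext},A_0,B_0)$ satisfies
\[
\|I-B_{\rm ext}A_{\rm ext}\|_{A_{\rm ext}}\le\tfrac14 .
\]
By \eqref{eq:Aext}, the coordinate projection onto $\Omega$ commutes with
$A_{\rm ext}$. With $A'=\Psi_\Omega A\Psi_\Omega$, inequality \eqref{eq:proj}
therefore gives $\|I-[B_{\rm ext}]_\Omega A'\|_{A'}\le\frac14$. Since
\[
I-BA=\Psi_\Omega\bigl(I-[B_{\rm ext}]_\Omega A'\bigr)\Psi_\Omega^{-1}
\qquad\text{and}\qquad\|\Psi_\Omega y\|_A=\|y\|_{A'},
\]
we obtain $\|I-BA\|_A\le\frac14$.

The bounds on work and storage follow from Lemma~\ref{lem:cost} and $M\le2N'$.
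The vector $\widetilde u$ is the result of $\lceil\log_4(1/\varepsilon)\rceil$
steps of $u\leftarrow u+B(f-Au)$, starting from $u=0$.
\end{proof}

\begin{remark}
By Lemma~\ref{lem:transfer}, the same cycle serves for every matrix $A'$ with
$A'\simeq_\kappa A$, $\kappa\ge1$. One step with factor $1/4$ then takes
$\cO(\gamma(\kappa))$ applications of $B$ and products with $A$, $A'$ and their
adjoints. This covers complex potentials with
$|\operatorname{Im}q|\le\kappa\Re q$. It also covers heterogeneous symmetric
models whose bond weights are within a fixed factor of translation invariant
ones; there the cost of a product with $A'$ has to be added.
\end{remark}

\section{Examples}

\begin{example}[Nonlocal diffusion]
The scheme of Tian and Du \cite{TD}, which is used in \cite{CD}, has $a_z\le0$
and $a_0=\sum_{z\ne0}|a_z|$ for every nonnegative kernel. So
Theorem~\ref{thm:main} holds for it uniformly in the kernel, the horizon and the
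mesh size. The same is true of every translation invariant quadrature scheme
with nonnegative weights in $d$ dimensions. The kernel may be anisotropic,
concentrated on lines or shells, or zero near the origin. The domain may be
disconnected or perforated at the scale of the mesh.
\end{example}

\begin{example}[One-sided fractional diffusion with a rough coefficient]
Let $1<\alpha<2$ and $\omega_j=(-1)^j\binom\alpha j$. Then $\omega_1=-\alpha$,
the other $\omega_j$ are positive, and $\sum_j\omega_j=0$. An implicit step of
the shifted Gr\"unwald scheme \cite{MT} has the matrix $I+DT$. Here $D$ is
diagonal and contains the positive diffusion coefficient, and $T$ is the Toeplitz
matrix with stencil $a_{1-j}=-\omega_j$. Multiplication by $D^{-1}$ gives
$T+D^{-1}$, which satisfies \eqref{eq:dd}. Neither the smoothness nor the
contrast of the coefficient enters Theorem~\ref{thm:main}.
\end{example}

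\begin{example}[Space-time systems on moving domains]
Condition \eqref{eq:dd} is preserved when stencils are added. It holds for the
backward difference in time, for the Gr\"unwald approximation of a time
derivative of order in $(0,1)$, and for first-order upwind convection with a
constant velocity. Hence Theorem~\ref{thm:main}, in dimension $d+1$, applies to
the system that couples all time steps of such a nonlocal convection-diffusion
scheme. The spatial domain may change arbitrarily from one step to the next, and
the bounds do not depend on the P\'eclet number or on the time step.
\end{example}

We finish by showing why the coarse spaces depend on the stencil. As in
\cite{CD}, let $L_j$ be the $N\times N$ Toeplitz matrix with $2$ on the diagonal
and $-1$ on the diagonals $\pm j$. It is a weakly diagonally dominant symmetric
M-matrix.

\begin{proposition}\label{prop:fixed}
Let $N\ge4$, and let $V\subset\mathbb C^N$ be any subspace with $\dim V\le N/2$.
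There is an integer $1\le j\le\sqrt N$ with the following property. If $A=L_j$
and $\Pi$ is the $A$-orthogonal projection onto $V$, then the TGM with $\nu$
damped Jacobi steps and weight $0<\omega\le1$ satisfies
\[
\bigl\|(I-\tfrac\omega2A)^\nu(I-\Pi)\bigr\|_A^2\ge1-\frac{44\,\nu}{\sqrt N}.
\]
\end{proposition}

\begin{proof}
Let $Q$ be the Euclidean orthogonal projection onto $V^\perp$. Its trace is at
least $N/2$. So one of the orthonormal vectors
$e(x)=N^{-1/2}\exp(2\pi\mathrm i\,lx/N)$, $0\le l<N$, satisfies
$\|Qe\|^2\ge\frac12$. By Dirichlet's approximation theorem, there is
$1\le j\le\sqrt N$ such that $jl/N$ is within $N^{-1/2}$ of an integer. Extending
$e$ by zero, we find
\[
\|e\|_A^2=\sum_{x\in\Z}|e(x+j)-e(x)|^2\le\frac{4\pi^2}N+\frac{2j}N
\le\frac{22}{\sqrt N}.
\]
Let $v=A^{-1}Qe$. Then $\Pi v=0$ and $\|Qe\|^2=(Av,e)\le\|v\|_A\|e\|_A$, whence
\[
\frac{\|Av\|^2}{\|v\|_A^2}\le\frac{\|e\|_A^2}{\|Qe\|^2}\le\frac{44}{\sqrt N}.
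\]
The spectrum of $\frac\omega2A$ lies in $[0,2]$, where
$(1-s)^{2\nu}\ge1-2\nu s$. Therefore
$\|(I-\frac\omega2A)^\nu v\|_A^2\ge\|v\|_A^2-\nu\|Av\|^2$, which gives the claim.
\end{proof}

\section{Conclusions}

For a Toeplitz stencil with $\sum_{z\ne0}|a_z|\le a_0$, a nonnegative potential
and a Dirichlet volume constraint, no further assumption is needed for uniform
multigrid convergence at the cost of a bounded number of FFTs on the enclosing
box. This includes the whole class of symmetric Toeplitz M-matrices considered
in \cite{CD}, whatever the ratio $a_0/|a_1|$, as well as nonsymmetric stencils
and arbitrary domains in every dimension. The coarse spaces must be adapted to
the stencil, while the domain and the potential enter the coarse matrices only
through killing probabilities.

The result is theoretical. The constant $J$ in \eqref{eq:J} is astronomically
large, mainly because of the continuation \eqref{eq:newton}. We have not analyzed
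rounding errors or carried out numerical experiments. Regional (Neumann type)
problems, whose diagonal is smaller than $\sum_{z\ne0}|a_z|$ near the boundary,
are not covered. It remains open whether the same hierarchy, with moderate
parameters, gives a uniformly convergent V-cycle.

\end{document}
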